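# Higher-order total variation bounds for the optimality gap of the shifted LP-relaxation in mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract** The shifted LP-relaxation is a convex approximation of two-stage mixed-integer recourse models. For a normal right-hand side with standard deviation $\sigma$, its uniform error is in general of order $\sigma^{-1}$, and existing performance guarantees inherit this order. We show that its solutions can be much more accurate than its values. For complete mixed-integer recourse with fixed rational data and a continuously distributed right-hand side, we bound the optimality gap by a constant times the total variation of the *second* derivatives of the density if the first-stage feasible set is convex, and of the *first* derivatives if it is a rational mixed-integer linear set. In the normal case the gap is thus $O(\sigma^{-3})$ and $O(\sigma^{-2})$, respectively. No growth or nondegeneracy condition is needed, and neither order can be improved. For simple integer recourse with a convex first stage we determine the best possible constants.

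**Keywords** Mixed-integer recourse · Shifted LP-relaxation · Optimality gap · Total variation

## 1 Introduction

We study two-stage mixed-integer recourse models of the form

$$\eta^*:=\inf\{G(x):x\in X\},\qquad G(x):=cx+Q(Tx), \tag{1}$$

with first-stage feasible set $X\subset\mathbb R^{n_1}$, recourse function

$$Q(z):=\mathbb E_\omega[v(\omega-z)],\qquad z\in\mathbb R^m,$$

and second-stage value function

$$v(s):=\min\{qy: Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m .$$

Only $\omega$ is random. Inequality constraints are included through slack variables. In particular, this covers simple integer recourse (SIR), where $v(s)=\sum_i q_i\lceil s_i\rceil^+$ with $q\ge0$. Our standing assumptions are the following.

- (A1) The recourse is complete and sufficiently expensive, so that $v$ is finite on $\mathbb R^m$.
- (A2) The matrix $W$ is integer and the vector $q$ is rational.
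- (A3) The vector $\omega$ has a finite mean and a probability density function (pdf) $f$.

Since $Q$ is usually not convex, van der Vlerk (1995) proposed to replace it by a convex function $\hat Q$ and to implement a minimizer $\hat x$ of $\hat G(x):=cx+\hat Q(Tx)$ over $X$. We take $\hat Q$ to be the shifted LP-relaxation of Romeijnders et al. (2016a, b). Throughout, $\hat x$ is any such minimizer, assumed to exist. The cost of using it is the *optimality gap* $G(\hat x)-\eta^*$.

The established way to control this gap (Romeijnders et al. 2015) is the inequality

$$G(\hat x)-\eta^*\le 2\|Q-\hat Q\|_\infty . \tag{2}$$

Romeijnders et al. (2016a, b) bound the right-hand side by a multiple of the total variation of $f$. Van der Laan and Romeijnders (2021) obtain bounds of the same type for generalized $\alpha$-approximations, and van Beesten and Romeijnders (2022) for random costs. Kryeziu (2026) gives bounds on boxes that involve mixed derivatives of $f$ and a centering defect, and also passes to decisions through (2).

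In the experiments of Romeijnders et al. (2017), the actual gap can be much smaller than the guarantee. This led van der Laan et al. (2018) to a hierarchy of bounds on $\|Q-\hat Q\|_\infty$ for SIR models, based on the total variations $|\Delta|f^{(n)}$ of the derivatives of $f$. Their explicit bound gains a factor of at most three. In fact, no bound that passes through (2) can gain an order of magnitude: for a normal distribution with standard deviation $\sigma$, the uniform error really is of order $\sigma^{-1}$.

We therefore ask what higher-order total variations say about the optimality gap itself. The answer is that the hierarchy has exactly three levels, and that each belongs to a class of first-stage problems. Let $V_n(f)$ denote the total variation of the $n$-th derivatives of $f$. Under (A1)–(A3), the gap is bounded as follows.

| First stage | Bound on $G(\hat x)-\eta^*$ | Order for $N(\mu,\sigma^2I)$ |
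|---|---|---|
| arbitrary $X$ (known) | $C\,V_0(f)$ | $\sigma^{-1}$ |
| mixed-integer linear, with rational constraint matrix and $T$ | $C\,V_1(f)$ | $\sigma^{-2}$ |
| convex $X$ | $C\,V_2(f)$ | $\sigma^{-3}$ |

The constants depend only on the second-stage data, except that in the second row the constant also depends on the first-stage constraint matrix and on $T$. In no row can $V_n$ be replaced by a variation of higher order. For SIR with convex $X$ and marginal pdfs $f_i$ we prove

$$G(\hat x)-\eta^*\le\sum_{i=1}^m q_i\min\left\{\frac{|\Delta|f_i}{8},\ \frac{|\Delta|f_i'}{64},\ \frac{|\Delta|f_i''}{384}\right\},$$

with best possible constants. The bound given by the first term is due to Romeijnders et al. (2016b).

The order $\sigma^{-3}$ is suggested by classical perturbation theory (Bonnans and Shapiro 2000): an error with slope $\sigma^{-2}$, added to an objective with curvature $\sigma^{-1}$, costs $\sigma^{-4}/\sigma^{-1}$. That argument requires second-order growth, whereas the Hessian of $\hat Q$ may be singular or arbitrarily small. Our main step is to show that the error varies little wherever, and in whichever direction, $\hat Q$ has little curvature. This makes the bounds uniform over all cost vectors and all positions of the optimum.

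Section 2 recalls the shifted LP-relaxation and reformulates the gap. Section 3 proves the general bounds. Section 4 contains the sharp constants for SIR and the lower bounds, and Sect. 5 concludes.

## 2 The shifted LP-relaxation and its optimality gap

Let $B_1,\dots,B_K$ be the dual feasible bases of the LP-relaxation of $v$, and put $\lambda_k:=q_{B_k}B_k^{-1}$. By (A1) and (A2), this relaxation is finite everywhere. Hence $\Lambda:=\{\lambda:\lambda W\le q\}$ is a nonempty polytope, and its vertices are the $\lambda_k$, possibly with repetitions.

Building on Gomory (1969), Romeijnders et al. (2016a, Theorem 2.9) show the following. At the points of the cone $B_k\mathbb R^m_+$ that are far enough from its boundary, $v(s)-\lambda_ks$ coincides with a function that is periodic with respect to $B_k\mathbb Z^m$. Let $\Gamma_k$ be the mean value of that function.

**Definition 1** The *shifted LP-relaxation* is given by

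$$\hat v(s):=\max_{k}\{\lambda_ks+\Gamma_k\},\qquad \hat Q(z):=\mathbb E_\omega[\hat v(\omega-z)].$$

We write $r:=v-\hat v$ and $R:=Q-\hat Q$.

By (A3), the convex function $\hat Q$ is differentiable, with $\nabla\hat Q(z)=-\mathbb E_\omega[\nabla\hat v(\omega-z)]$. For SIR, $\hat v(s)=\sum_iq_i(s_i+1/2)^+$.

**Definition 2** For an integrable function $f$ on $\mathbb R^m$ and $n\ge0$, let

$$V_n(f):=\sum_{|\alpha|=n+1}\int_{\mathbb R^m}|\partial^\alpha f| .$$

Here the integral is the total mass of the distributional derivative, and equals $+\infty$ if that derivative is not a finite measure. For $m=1$ we also write $|\Delta|f^{(n)}:=V_n(f)$.

Multiplying $\omega$ by $\sigma$ multiplies $V_n(f)$ by $\sigma^{-n-1}$. Unless stated otherwise, $C$ denotes a constant that depends only on the second-stage data and may change from line to line.

**Theorem 1** *The function $r$ is bounded. Moreover, if the one-dimensional conditional pdfs $f_i(\cdot\,|\,\omega_{-i})$ are of bounded variation, then*

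$$\|R\|_\infty\le C\sum_{i=1}^m\mathbb E\big[|\Delta|f_i(\cdot\,|\,\omega_{-i})\big].$$

*Proof* This is due to Romeijnders et al. (2016a, Theorem 5.1). For both statements, see also van Beesten and Romeijnders (2022, Lemmas 2 and 8). □

For a Lipschitz pdf with compact support, the sum in Theorem 1 equals $V_0(f)$. Apply the theorem to the normalized positive and negative parts of a function $\zeta\in C_c^\infty(\mathbb R^m)$. Since $r$ is bounded and such functions are dense in the Sobolev space $W^{1,1}(\mathbb R^m)$, we obtain

$$\Big|\int r(s)\zeta(s)\,ds\Big|\le C\,V_0(\zeta),\qquad \zeta\in W^{1,1}(\mathbb R^m). \tag{3}$$

*Remark 1* Call a pdf *smooth* if it is infinitely differentiable and all its derivatives are integrable. Convolution with compactly supported mollifiers gives smooth pdfs that converge to $f$ in $L^1$, without increasing any $V_n$. Since $r$ is bounded and $\hat v$ is Lipschitz, the corresponding functions $R$, $\hat Q$ and $\nabla\hat Q$ converge pointwise. Inequalities between these quantities therefore need only be proved for smooth $f$.

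For example, applying (3) to translates of $f$ and of its partial derivatives yields

$$\|R\|_\infty\le C\,V_0(f),\qquad |R(z')-R(z)|\le C\,V_1(f)\,\|z'-z\|. \tag{4}$$

**Definition 3** For $z,z'\in\mathbb R^m$, let $D(z',z):=\hat Q(z')-\hat Q(z)-\nabla\hat Q(z)(z'-z)\ge0$, and define

$$\varepsilon(f):=\sup_{z,z'}\big\{Q(z)+\nabla\hat Q(z)(z'-z)-Q(z')\big\}=\sup_{z,z'}\big\{R(z)-R(z')-D(z',z)\big\}.$$

Thus $\varepsilon(f)$ is the least $\varepsilon$ such that, at every point, the gradient of $\hat Q$ is an $\varepsilon$-subgradient of $Q$. It is also the exact worst-case gap over convex first stages.

**Lemma 1** *If $X$ is convex, then $G(\hat x)-\eta^*\le\varepsilon(f)$. For $X=\mathbb R^m$ and $T=I_m$, the supremum of the gap over all $c$ and $\hat x$ equals $\varepsilon(f)$.*

*Proof* By definition, for all $x,x'\in\mathbb R^{n_1}$,

$$G(x)\ge G(x')+\nabla\hat G(x')(x-x')-\varepsilon(f). \tag{5}$$

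If $X$ is convex, then $\nabla\hat G(\hat x)(x-\hat x)\ge0$ for all $x\in X$, which gives the first claim. For the second, take $c=-\nabla\hat Q(z)$. Then $\hat x=z$ minimizes $\hat G$, and its gap is the supremum over $z'$ in Definition 3. □

## 3 Improving bounds on the optimality gap

We show that the increments of $R$ are dominated by $D$, up to a multiple of $V_1(f)$ or $V_2(f)$. Sections 3.1 and 3.2 do this along one fixed direction $g\in\mathbb Z^m\setminus\{0\}$, and the constants there may depend on $g$. Section 3.3 shows why finitely many directions suffice. The main theorems follow in Sect. 3.4.

### 3.1 Periodicity along lines

**Definition 4** For $M>0$, let $N(M)$ be the set of points $s$ such that $t\mapsto\hat v(s+tg)$ is not affine on $[-M,M]$. For $s\notin N(M)$, we call the slope of this affine function the *slope at $s$*.

Let $\delta$ be the least positive number among the $|(\lambda_k-\lambda_l)g|$, with $\delta:=1$ if there is none. Let $e_k(s):=\hat v(s)-\lambda_ks-\Gamma_k\ge0$ be the slack of the $k$-th affine piece.

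**Lemma 2**

(i) *If $s\notin N(M)$ and the slope at $s$ is $\beta$, then $e_k(s)\ge\delta M$ for all $k$ with $\lambda_kg\ne\beta$.*

(ii) *There is a constant $C$ such that $s\in N(M)$ and $\|s'-s\|\le M$ imply $s'\in N(CM)$.*

*Proof* The slope $\beta$ equals $\lambda_lg$ for some $l$. Hence (i) follows from

$$0\le e_k(s\pm Mg)=e_k(s)\pm M(\beta-\lambda_kg).$$

For (ii), choose $C$ with $\delta C>2(1+\|g\|)\max_k\|\lambda_k\|$. Suppose that $s'\notin N(CM)$, with slope $\beta$. The slacks are Lipschitz with constant $2\max_k\|\lambda_k\|$, and the segment $s+[-M,M]g$ lies within distance $(1+\|g\|)M$ of $s'$. By (i), only pieces with $\lambda_kg=\beta$ are active on this segment. Thus $s\notin N(M)$. □

The next lemma states that $r$ is periodic in the direction $g$ wherever $\hat v$ is affine in that direction over a long enough segment. Unlike the periodicity result quoted in Sect. 2, it also applies near boundaries of the cones $B_k\mathbb R^m_+$ that are parallel to $g$. For related periodic structure of pure integer value functions, see Ligthart (2026) and the references there.

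**Lemma 3** *There exist a positive integer $p$ and a constant $M_1>0$ such that $r(s+pg)=r(s)$ for all $s\notin N(M_1)$.*

*Proof* For a set $J$ of column indices of $W$, consider the face $\Lambda_J:=\{\lambda\in\Lambda:\lambda W_j=q_j,\ j\in J\}$. If it is nonempty, LP duality gives

$$\max_{\lambda\in\Lambda_J}\lambda(\pm g)=\min\{qd: Wd=\pm g,\ d_j\ge0\text{ for }j\notin J\}. \tag{6}$$

Fix rational minimizers $d^{J,\pm}$, and choose $p$ such that all $pd^{J,\pm}$ are integer.

Let $\bar q_{kj}:=q_j-\lambda_kW_j\ge0$ and $\gamma:=\|r\|_\infty+\max_k|\Gamma_k|$. If $y$ is optimal for $v(s)$, then $\sum_j\bar q_{kj}y_j=v(s)-\lambda_ks$, so that

$$\Big|e_k(s)-\sum_j\bar q_{kj}y_j\Big|\le\gamma,\qquad k=1,\dots,K. \tag{7}$$

Choose $\kappa$ larger than all $p\|d^{J,\pm}\|_\infty$ and all $\gamma/\bar q_{kj}$ with $\bar q_{kj}>0$. Then choose $M_0\ge p$ with $\delta M_0>\gamma+\kappa\max_k\sum_j\bar q_{kj}$.

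Let $s\notin N(M_0)$, with slope $\beta$. Let $y$ be optimal for $v(s)$, and put $J:=\{j:y_j\ge\kappa\}$. For an index $k$ with $e_k(s)=0$, (7) forces $\bar q_{kj}=0$ for all $j\in J$. Hence $\Lambda_J\neq\emptyset$.

For any vertex $\lambda_k$ of $\Lambda_J$, (7) gives $e_k(s)<\delta M_0$, so $\lambda_kg=\beta$ by Lemma 2(i). By (6), $qd^{J,\pm}=\pm\beta$.

The vector $y+pd^{J,\pm}$ is nonnegative and satisfies the integrality restrictions. Therefore $v(s\pm pg)\le v(s)\pm p\beta$. Since $\hat v(s\pm pg)=\hat v(s)\pm p\beta$, we conclude that

$$r(s\pm pg)\le r(s),\qquad s\notin N(M_0).$$

For $s\notin N(M_0+p)$, this applies both at $s$ and at $s+pg$, and equality follows. □

### 3.2 Bounding the slope of the error by the curvature

Replacing $g$ by $pg$, we may assume that $p=1$. We first remove the periodic oscillation from $r$.

Choose an even function $\rho_0\in C_c^\infty(-\tfrac12,\tfrac12)$ with $\int\rho_0=1$ and $\int t^2\rho_0(t)\,dt=-1/12$. Let $\rho$ be its convolution with the indicator function of $[-\tfrac12,\tfrac12]$. Then $\rho$ has integral one, and its first and second moments vanish. Define

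$$\tilde r(s):=\int\rho(t)\,r(s+tg)\,dt .$$

The function $\tilde r$ is bounded and satisfies (3), with a larger constant. Its derivative in the direction $g$ is

$$\partial_g\tilde r(s)=\int\rho_0(t)\big[r(s+(t+\tfrac12)g)-r(s+(t-\tfrac12)g)\big]\,dt .$$

This derivative is bounded, and by Lemma 3 it vanishes outside $N(a)$, where $a:=M_1+1$.

Let $f$ be smooth and fix $z\in\mathbb R^m$. Write $f_t(s):=f(s+z+tg)$ and

$$\tilde R(t):=\int\tilde r(s)f_t(s)\,ds,\qquad h(t):=\frac{d^2}{dt^2}\hat Q(z+tg)\ge0 .$$

**Lemma 4** *There is a constant $C_0\ge1$, independent of $f$ and $z$, such that for $n\in\{1,2\}$ and all $t\in\mathbb R$,*

(i) $|R(z+tg)-\tilde R(t)|\le C_0V_n(f)$ *and* $|h^{(n)}(t)|\le C_0V_n(f)$,

(ii) $|\tilde R'(t)|\le C_0\int_{t-a}^{t+a}h$,

(iii) $|\tilde R'(t)|\le C_0\big(h(t)/L+L^{n-1}V_n(f)\big)$ *for every* $L\ge1$.

*Proof* We have

$$\tilde R(t)-R(z+tg)=\int r(s)\int\rho(u)\,[f_t(s-ug)-f_t(s)]\,du\,ds .$$

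Expand $f_t(s-ug)$ in $u$ up to order $n$. The polynomial terms cancel by the moment conditions on $\rho$, and the integral remainder has $L^1$-norm at most $C|u|^{n+1}V_n(f)$. This proves the first part of (i). The second part follows by differentiating

$$\frac d{dt}\hat Q(z+tg)=-\int(\partial_g\hat v)f_t$$

another $n+1$ times, since $\partial_g\hat v$ is bounded.

If $\omega-z-tg\in N(M)$, then the right derivative of the convex function $u\mapsto\hat v(\omega-z-ug)$ increases by at least $\delta$ between $t-M$ and $t+M$. Taking expectations gives

$$\int_{N(M)}f_t\le\frac1\delta\int_{t-M}^{t+M}h . \tag{8}$$

Since $\tilde R'(t)=\int\tilde r\,\partial_gf_t=-\int_{N(a)}(\partial_g\tilde r)f_t$, property (ii) follows. For $n=1$, property (iii) follows from (3), applied to $\tilde r$ and $\zeta=\partial_gf_t$.

For $n=2$ we apply (3) locally. Take a smooth partition of unity $\chi_j(s)=\chi(s/L-j)$, $j\in\mathbb Z^m$, with $\chi_j$ supported in the cube $I_j:=L(j+[-1,1]^m)$. Let $\mathcal J$ be the set of indices $j$ for which $I_j$ meets $N(a)$. Then

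$$\tilde R'(t)=-\sum_{j\in\mathcal J}\int(\partial_g\tilde r)\chi_jf_t=\sum_{j\in\mathcal J}\int\tilde r\,\partial_g(\chi_jf_t).$$

By (3) and the product rule,

$$|\tilde R'(t)|\le C\sum_{j\in\mathcal J}\sum_{i=0}^2L^{i-2}\int_{I_j}|\nabla^if_t| .$$

The interpolation inequality for intermediate derivatives on a cube (Adams and Fournier 2003, Theorem 5.2) states, after rescaling, that

$$L^i\int_{I_j}|\nabla^if_t|\le C\Big(\int_{I_j}|f_t|+L^3\int_{I_j}|\nabla^3f_t|\Big),\qquad i=1,2.$$

The cubes have bounded overlap. By Lemma 2(ii), those with $j\in\mathcal J$ lie in $N(M)$, where $M$ is a constant multiple of $L$. Since $f_t\ge0$, we get

$$|\tilde R'(t)|\le C\Big(L^{-2}\int_{N(M)}f_t+L\,V_2(f)\Big).$$

Finally, (8), (i) and Taylor's formula for $h$ at $t$ give

$$\int_{N(M)}f_t\le\frac1\delta\Big(2Mh(t)+\frac{M^3}{3}C_0V_2(f)\Big)\le C\big(Lh(t)+L^3V_2(f)\big).$$

This proves (iii). □

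*Remark 2* Optimizing (iii) over $L$ gives $|\tilde R'|\le C\big(\sqrt{h\,V_2(f)}+V_2(f)\big)$. This is an analogue of the inequality $(h')^2\le2h\|h''\|_\infty$ for nonnegative functions (Glaeser 1963).

**Proposition 1** *There is a constant $C$, depending only on the second-stage data and $g$, such that for $n\in\{1,2\}$, all $z\in\mathbb R^m$ and all $\tau\ge0$,*

$$|R(z+\tau g)-R(z)|\le D(z+\tau g,z)+C\,V_n(f).$$

*Proof* We may assume that $f$ is smooth and $\tau>0$. Put $V:=V_n(f)$, $\tau_0:=\min\{\tau,1\}$ and

$$D:=D(z+\tau g,z)=\int_0^\tau(\tau-t)h(t)\,dt .$$

By Lemma 4(i), it suffices to show that $\int_0^\tau|\tilde R'|\le D+CV$.

We first claim that, for a constant $C_1\ge1$,

$$\int_0^\tau h\le C_1(D/\tau_0+V). \tag{9}$$

On $[0,\tau-\tau_0]$ the weight $\tau-t$ is at least $\tau_0$. On $I:=[\tau-\tau_0,\tau]$, Lemma 4(i) shows that $h$ differs by at most $C_0V$ from an affine function $P$. By scaling and the equivalence of norms on the space of affine functions,

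$$\int_I|P|\le \frac{C}{\tau_0}\int_I(\tau-t)|P(t)|\,dt .$$

Together these observations give (9).

Let $a':=a+4aC_0$ and $E:=[a,\tau-a']$. If $E$ is nonempty, Lemma 4(ii) yields

$$\int_E|\tilde R'|\le2aC_0\int_0^{\tau-a'+a}h\le\frac{2aC_0}{a'-a}\,D=\frac D2 .$$

In either case, $[0,\tau]\setminus E$ has length at most $(a+a')\tau_0$. On this set we use Lemma 4(iii) with $L:=2C_0C_1/\tau_0$. By (9),

$$\int_{[0,\tau]\setminus E}|\tilde R'|\le\frac D2+\frac{\tau_0V}2+C_0(a+a')\,\tau_0L^{n-1}V .$$

Because $n\le2$, we have $\tau_0L^{n-1}\le2C_0C_1$. Adding the two estimates completes the proof. □

### 3.3 Sign-compatible directions

The constant in Proposition 1 depends on $g$. To obtain a uniform constant, we decompose an arbitrary step into steps along finitely many directions. Sign-compatible decompositions of this kind are the standard tool for proximity theorems (Cook et al. 1986; Hochbaum and Shanthikumar 1990).

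**Definition 5** Two vectors $u,u'\in\mathbb R^m$ are *sign-compatible* if $\big((\lambda_k-\lambda_l)u\big)\big((\lambda_k-\lambda_l)u'\big)\ge0$ for all $k,l$.

**Lemma 5** *If $u$ and $u'$ are sign-compatible, then $\nabla\hat Q(z+u')u\ge\nabla\hat Q(z)u$ for all $z$.*

*Proof* Almost surely, $\hat v$ is differentiable at both $s:=\omega-z$ and $s-u'$. Let $k$ be an active piece at $s$ and $l$ an active piece at $s-u'$. If $\lambda_k\ne\lambda_l$, then $l$ is not active at $s$, and hence

$$(\lambda_k-\lambda_l)u'=e_l(s)+e_k(s-u')>0 .$$

Thus $(\lambda_k-\lambda_l)u\ge0$ in all cases. The claim follows by taking expectations. □

### 3.4 Optimality gap bounds

**Theorem 2** *Under (A1)–(A3), there is a constant $C$, depending only on the second-stage data, such that for all $z,z'\in\mathbb R^m$,*

$$|R(z')-R(z)|\le D(z',z)+C\min\{V_0(f),V_1(f),V_2(f)\}.$$

*In particular, $\varepsilon(f)\le C\min\{V_0(f),V_1(f),V_2(f)\}$.*

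*Proof* The bound with $V_0$ follows from (4), so let $n\in\{1,2\}$. Prescribing weak signs for the coordinates of $u$ and for all $(\lambda_k-\lambda_l)u$ divides $\mathbb R^m$ into finitely many rational polyhedral cones. Any two vectors in the same cone are sign-compatible. Fix finitely many nonzero integer generators for each cone, and let $C$ be the largest of their constants in Proposition 1.

By Carathéodory's theorem, $z'-z=\sum_jt_jg_j$ with at most $m$ terms, where $t_j\ge0$ and the $g_j$ are generators of one cone. Put $z_0:=z$ and $z_j:=z_{j-1}+t_jg_j$. By Proposition 1,

$$|R(z')-R(z)|\le\sum_jD(z_j,z_{j-1})+mC\,V_n(f).$$

Lemma 5 gives $\nabla\hat Q(z_{j-1})g_j\ge\nabla\hat Q(z)g_j$. Therefore

$$\sum_jD(z_j,z_{j-1})=\hat Q(z')-\hat Q(z)-\sum_jt_j\nabla\hat Q(z_{j-1})g_j\le D(z',z).\qquad\square$$

**Theorem 3** *Assume (A1)–(A3), and let $\hat x$ minimize $\hat G$ over $X$.*

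(i) *For arbitrary $X$, we have $G(\hat x)-\eta^*\le C\,V_0(f)$.*

(ii) *If $X=\{x\in\mathbb Z^{n_0}\times\mathbb R^{n_1-n_0}:Ax\ge b\}$ and the matrices $A$ and $T$ are rational, then*
$$G(\hat x)-\eta^*\le C'\min\{V_0(f),V_1(f)\}.$$

(iii) *If $X$ is convex, then*
$$G(\hat x)-\eta^*\le C\min\{V_0(f),V_1(f),V_2(f)\}.$$

*Here $C$ depends only on the second-stage data. The constant $C'$ depends in addition on $A$ and $T$, but not on $b$, $c$ or $f$.*

*Proof* Part (i) is the known consequence of (2) and (4). Part (iii) follows from Lemma 1 and Theorem 2.

For (ii), divide $\mathbb R^{n_1}$ into rational polyhedral cones by prescribing weak signs for the coordinates of $d$, the components of $Ad$, and all $(\lambda_k-\lambda_l)Td$. Fix finitely many integer generators for each cone. Given $x\in X$, write $x-\hat x=\sum_jt_jd_j$ with at most $n_1$ terms, where $t_j\ge0$ and the $d_j$ are generators of one cone. Let $J:=\{j:t_j\ge1\}$ and

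$$x':=x-\sum_{j\in J}(\lfloor t_j\rfloor-1)d_j=\hat x+\sum_jt_j'd_j .$$

Here $t_j'\in[1,2)$ for $j\in J$, and $t'_j=t_j<1$ otherwise. In particular, $\|T(x'-\hat x)\|$ is bounded by a constant that depends only on $A$, $T$ and the second-stage data.

The points $x'$ and $\hat x+d_j$, $j\in J$, satisfy the integrality restrictions. Their images under $A$ lie componentwise between $A\hat x$ and $Ax$. Hence they belong to $X$, and the optimality of $\hat x$ together with (4) gives

$$G(x')-G(\hat x)\ge R(Tx')-R(T\hat x)\ge-C'V_1(f). \tag{10}$$

For $j\in J$, the vector $x'-\hat x-d_j$ lies in the same cone as $d_j$, so their images under $T$ are sign-compatible. By Lemma 5, the convexity of $\hat G$, and the optimality of $\hat x$,

$$\nabla\hat G(x')d_j\ge\nabla\hat G(\hat x+d_j)d_j\ge\hat G(\hat x+d_j)-\hat G(\hat x)\ge0 .$$

Thus $\nabla\hat G(x')(x-x')\ge0$. Now (5) and Theorem 2 give $G(x)\ge G(x')-CV_1(f)$. Adding (10) and taking the infimum over $x\in X$ proves the bound with $V_1$. The bound with $V_0$ is (i). □

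*Remark 3* Part (iii) is stable under inexact optimization. Let $X$ be convex, and let $\tilde x\in X$ satisfy $\hat G(\tilde x)\le\hat G(\hat x)+\theta$. Then $D(T\tilde x,T\hat x)\le\theta$, so Theorem 2 bounds the gap of $\tilde x$ by $2\theta+2C\min_{n\le2}V_n(f)$.

## 4 Applications and examples

We now specialize to SIR. We first compute the best constants in Theorem 3(iii), and then show that all three orders in Theorem 3 are attained.

### 4.1 Sharp constants for simple integer recourse

For SIR, both $Q$ and $\hat Q$ are separable. Thus $\varepsilon(f)$ is the sum of the one-dimensional quantities for the marginal pdfs, weighted by the $q_i$, and it suffices to consider $m=1$ and $q=1$.

Van der Laan et al. (2018) express the approximation error as the expectation of a half-periodic sawtooth function. The worst-case gap has a similar representation in terms of rectangular waves. Define

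$$\varphi_w(\xi):=\lceil\xi-\tfrac12\rceil-\lceil\xi-\tfrac12-w\rceil-w,\qquad\psi_w(\xi):=\varphi_w(\xi)\mathbf 1_{\{\xi>0\}} .$$

**Lemma 6** *For one-dimensional SIR with $q=1$,*

$$\varepsilon(f)=\sup_{z\in\mathbb R,\ |w|\le1/2}\mathbb E_\omega[\psi_w(\omega-z)] .$$

*Proof* With $\xi:=\omega-z+\frac12$,

$$Q(z)+\hat Q'(z)w-Q(z+w)=\mathbb E\big[\lceil\xi-\tfrac12\rceil^+-\lceil\xi-\tfrac12-w\rceil^+-w\mathbf 1_{\{\xi>0\}}\big].$$

Considering $\xi>0$ and $\xi\le0$ separately, we see that the integrand is at most $\psi_w(\xi)$, with equality if $|w|\le1/2$. Since $\psi_{w+1}=\psi_w$, the result follows. □

**Theorem 4** *For an SIR model with convex $X$ and marginal pdfs $f_1,\dots,f_m$,*

$$G(\hat x)-\eta^*\le\sum_{i=1}^m q_i\min\left\{\frac{|\Delta|f_i}{8},\ \frac{|\Delta|f_i'}{64},\ \frac{|\Delta|f_i''}{384}\right\}.$$

*None of the constants $\kappa_0=1/8$, $\kappa_1=1/64$ and $\kappa_2=1/384$ can be decreased, even for $m=1$.*

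*Proof* Let $m=1$, $q=1$ and $0<|w|\le1/2$; the case $w=0$ is trivial. For $n=0,1,2$ we construct a function $U_n$, with bounded derivatives up to order $n$, such that

$$\|U_n\|_\infty\le\kappa_n,\qquad U_n^{(n+1)}-\psi_w\ \text{ is a nonnegative multiple of a point mass}. \tag{11}$$

For a smooth pdf $f$, nonnegativity of $f$ and integration by parts then give

$$\mathbb E_\omega[\psi_w(\omega-z)]\le(-1)^{n+1}\int U_n(\xi)f^{(n+1)}(\xi+z)\,d\xi\le\kappa_n|\Delta|f^{(n)} .$$

The bound in the theorem follows from Remark 1 and Lemmas 1 and 6.

*Periodic primitives.* Put $y:=\xi-w/2$. The function $\varphi_w$ has period one and mean zero. It equals $-w$ for $|y|<(1-|w|)/2$, and $\operatorname{sgn}(w)-w$ for $|y-\frac12|<|w|/2$. Let $\Phi_1,\Phi_2,\Phi_3$ be its successive periodic primitives with mean zero. For $|y|\le(1-|w|)/2$,

$$\Phi_1(\xi)=-wy,\qquad\Phi_2(\xi)=\frac{w(1-w^2)}{24}-\frac{wy^2}2,\qquad\Phi_3(\xi)=\frac{w(1-w^2)y}{24}-\frac{wy^3}6 . \tag{12}$$

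The function $\Phi_1$ is odd in $y$, and over $0\le y\le\frac12$ its graph is a triangle of height $|w|(1-|w|)/2$. Writing $\operatorname{osc}$ for maximum minus minimum, we obtain

$$\|\Phi_1\|_\infty=\frac{|w|(1-|w|)}2\le\frac18,\qquad\operatorname{osc}\Phi_2=\frac{|w|(1-|w|)}8\le\frac1{32}.$$

The function $\Phi_2$ is even in $y$ and strictly monotone for $0\le y\le\frac12$. Its zero there is $y_*:=\sqrt{(1-w^2)/12}$, which lies in $[\,|w|/2,\,(1-|w|)/2\,]$. Hence

$$\|\Phi_3\|_\infty=\frac{|w|(1-w^2)^{3/2}}{72\sqrt3}\le\frac1{384}.$$

All three inequalities are equalities at $w=1/2$.

*The cases $n=0,1$.* Take $U_0(\xi):=\Phi_1(\xi^+)$, so that $U_0'=\psi_w$. Take $U_1(\xi)$ to be $\Phi_2(\xi^+)$ minus the midpoint of the range of $\Phi_2$. Then $U_1''-\psi_w$ is a point mass at $0$ of weight $\Phi_1(0)=w^2/2$. Both functions satisfy (11).

*The case $n=2$.* By (12), the quadratic Taylor polynomial of $\Phi_3$ at $\xi=0$ is

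$$P(\xi)=\frac{w^2}4(\xi-\xi_0)^2-\nu,\qquad\xi_0:=-\frac{1-4w^2}{12w},\qquad\nu:=\frac{1+4w^2-8w^4}{576}.$$

Note that $0<\nu\le1/384$. Define

$$U_2(\xi):=-\nu+\frac{w^2}4\big((\xi-\xi_0)^+\big)^2+\big(\Phi_3(\xi)-P(\xi)\big)\mathbf 1_{\{\xi>0\}} .$$

Then $U_2'''-\psi_w$ is a point mass at $\xi_0$ of weight $w^2/2$. To the left of both $0$ and $\xi_0$ we have $U_2=-\nu$, and to the right of both we have $U_2=\Phi_3$. It remains to bound $U_2$ between these points.

If $w>0$, then $\xi_0\le0$. On $[\xi_0,0]$, the function $U_2=P$ increases from $-\nu$ to $\Phi_3(0)$, so $|U_2|\le1/384$.

If $w<0$, then $\xi_0\ge0$, and on $[0,\xi_0]$,

$$U_2(\xi)=\Phi_3(\xi)-\frac{w^2}4(\xi_0-\xi)^2\le\frac1{384}. \tag{13}$$

The function $\Phi_3$ attains its minimum at $\xi_*:=y_*+w/2\ge0$. For $0\le\xi\le\min\{\xi_0,\xi_*\}$, (12) gives $U_2(\xi)=-\nu+|w|\xi^3/6\ge-\nu$. For $\xi_*\le\xi\le\xi_0$, (13) gives $U_2(\xi)\ge U_2(\xi_*)\ge-\nu$. This proves (11).

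*Sharpness.* Take $w=1/2$. Let $\theta$ be an infinitely differentiable function with period one, mean zero and $|\theta|\le1$. Let $\zeta$ be a smooth pdf supported in $[1,2]$, and let $f_L$ be the pdf proportional to $L^{-1}\zeta(\xi/L)(1+\theta(\xi))$. As $L\to\infty$, the normalizing constant tends to one, and

$$\int\psi_wf_L\to\int_0^1\varphi_w\theta=(-1)^{n+1}\int_0^1\Phi_{n+1}\theta^{(n+1)},\qquad|\Delta|f_L^{(n)}\to\int_0^1|\theta^{(n+1)}| .$$

The second limit holds because all terms in which $\zeta$ is differentiated have $L^1$-norm $O(1/L)$.

Up to a positive factor, $\theta^{(n+1)}$ can be any infinitely differentiable function with period one and mean zero. Concentrate the positive and negative parts of $(-1)^{n+1}\theta^{(n+1)}$ near the maximum and the minimum of $\Phi_{n+1}$, respectively. The ratio of the two limits then approaches $\frac12\operatorname{osc}\Phi_{n+1}=\kappa_n$. By Lemmas 1 and 6, no smaller constant is valid. □

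The $\kappa_n$ are one half of the classical Bohr–Favard constants for period one, and the sharpness argument is the usual duality for that periodic problem. The construction of $U_2$ shows that cutting the wave off at the origin costs nothing, provided that $f\ge0$ is used.

*Example 1* Let $m=1$, $q=1$, let $X$ be convex, and let $\omega$ be normal with variance $\sigma^2$. Then

$$|\Delta|f''=\sqrt{2/\pi}\,(1+4e^{-3/2})\,\sigma^{-3},$$

so the gap is at most $0.004\,\sigma^{-3}$. The table compares Theorem 4 with the guarantees obtained from (2). The middle row uses the explicit bound in Sect. 4.2 of van der Laan et al. (2018).

| | $\sigma=1$ | $\sigma=2$ | $\sigma=4$ | $\sigma=10$ |
|---|---|---|---|---|
| Romeijnders et al. (2016b) | $1.0\cdot10^{-1}$ | $5.0\cdot10^{-2}$ | $2.5\cdot10^{-2}$ | $1.0\cdot10^{-2}$ |
| van der Laan et al. (2018) | $6.1\cdot10^{-2}$ | $2.5\cdot10^{-2}$ | $1.1\cdot10^{-2}$ | $3.7\cdot10^{-3}$ |
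| Theorem 4 | $3.9\cdot10^{-3}$ | $4.9\cdot10^{-4}$ | $6.1\cdot10^{-5}$ | $3.9\cdot10^{-6}$ |

◊

### 4.2 Tightness of the three orders

Let $\phi$ denote the standard normal pdf.

**Theorem 5** *Consider one-dimensional SIR with $q=T=1$ and $\omega\sim N(-\frac12,\sigma^2)$, where $\sigma$ is a positive integer. For each of the following sets $X$ there is a cost $c$ such that $\hat x=\sigma$ minimizes $\hat G$ over $X$ and, as $\sigma\to\infty$,*

(i) *for $X=\{0,\sigma\}$:* $\displaystyle\quad G(\hat x)-\eta^*\ge\frac{\phi(0)-\phi(1)}{24\,\sigma}-O(\sigma^{-2})$,

(ii) *for $X=\mathbb Z_+$:* $\displaystyle\quad G(\hat x)-\eta^*\ge\frac{\phi(1)}{24\,\sigma^2}-O(\sigma^{-3})$,

(iii) *for $X=\mathbb R_+$:* $\displaystyle\quad G(\hat x)-\eta^*\ge\frac{\phi(1)}{1152\,\sigma^3}-O(\sigma^{-4})$.

*Consequently, a bound by a constant times $V_n(f)$ fails for $n\ge1$ in Theorem 3(i), for $n\ge2$ in Theorem 3(ii), and for $n\ge3$ in Theorem 3(iii).*

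*Proof* With $\varphi(\xi):=\xi-\lceil\xi-\frac12\rceil$, we have

$$R(z)=-\int_0^\infty\varphi(\xi)\,\sigma^{-1}\phi\big((\xi+z)/\sigma\big)\,d\xi .$$

The first two periodic primitives of $\varphi$ with mean zero equal $\xi^2/2-1/24$ and $\xi^3/6-\xi/24$ on $[-\frac12,\frac12]$. Integrating by parts twice, in this formula and in its derivative, gives

$$R(z)=-\frac{\phi(z/\sigma)}{24\,\sigma}+O(\sigma^{-2}),\qquad R'(z)=-\frac{\phi'(z/\sigma)}{24\,\sigma^2}+O(\sigma^{-3}),$$

uniformly in $z$. Moreover, $\hat Q''(z)=\sigma^{-1}\phi(z/\sigma)$ and $\phi'(1)=-\phi(1)$.

For (i), choose $c$ with $\hat G(0)=\hat G(\sigma)$. The gap is then at least $R(\sigma)-R(0)$.

For (ii), choose $c$ with $\hat G(\sigma-1)=\hat G(\sigma)$. By convexity, $\sigma$ minimizes $\hat G$ over $\mathbb Z_+$, and the gap is at least $R(\sigma)-R(\sigma-1)$.

For (iii), choose $c=-\hat Q'(\sigma)$ and compare $\hat x$ with $x:=\sigma-1/(24\sigma)$. This gives

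$$G(\hat x)-G(x)=R(\sigma)-R(x)-D(x,\sigma)=\frac{\phi(1)}{576\,\sigma^3}-\frac{\phi(1)}{1152\,\sigma^3}+O(\sigma^{-4}).$$

The last assertion follows because $V_n(f)$ is proportional to $\sigma^{-n-1}$. □

Case (i) can also be written with $X=\{0,1\}$ and $T=\sigma$. Thus the dependence of $C'$ on $T$ in Theorem 3(ii) cannot be avoided.

*Example 2* The third order is not shared by other standard approximations. In case (iii), convexity gives $D(x,\sigma)\ge c_0|x-\sigma|/\sigma$ for $|x-\sigma|\ge\frac12$, with an absolute constant $c_0>0$. Since $R'=O(\sigma^{-2})$, every such feasible $x$ has a gap of at least $c_0/(4\sigma)$ when $\sigma$ is large.

The ordinary LP-relaxation selects $x=\sigma-\frac12$. The $\alpha$-approximation of Klein Haneveld et al. (2006) with $\alpha=\frac12$ is piecewise linear with breakpoints in $\frac12+\mathbb Z$, so it too has a minimizer at distance at least $\frac12$ from $\sigma$. Its uniform error is $O(\sigma^{-1})$, like that of the shifted LP-relaxation, yet its optimality gap is larger by a factor of order $\sigma^2$. ◊

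## 5 Conclusion

For the shifted LP-relaxation, smoothness of the density does not in general improve the order of the uniform error, but it does improve the order of the optimality gap. Under (A1)–(A3), the gap is controlled by the total variation of the first derivatives of the density for rational mixed-integer linear first stages, and by that of the second derivatives for convex first stages. Normal distributions show that the hierarchy stops there.

The constants are explicit and sharp only for SIR with a convex first stage. Those in Theorem 3 depend on the cone generators and periods used in the proof, and we have not estimated their size. Explicit constants for totally unimodular recourse would be a natural next step.
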